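# Oracle efficiency for conditional average treatment effects with unknown indices: sharp smoothness and affiliation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a conditional average treatment effect can be estimated as well as if the outcome regressions were known. Li, Zhou and Zhu (2020) showed that this is possible when each regression depends on at most $r$ indices that do not determine the conditioning covariates. They need smoothness of order at least $r$ and root-$n$ consistent index estimators. First, we reach the same conclusion without estimating or identifying the indices, with less than half the smoothness, and with no smoothness of the covariate density or propensity score. Sums of multi-index functions are allowed. Second, we show that the conditions are sharp. With $k$ conditioning covariates and bandwidth $h\asymp n^{-1/(2\gamma+k)}$, the critical smoothness is $r\gamma/(2\gamma+k)$. Between this value and $\gamma$, oracle equivalence is possible exactly when the angle between the conditioning covariates and the index spaces is of larger order than $h$. We also find the additional variance at smaller angles.

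**Keywords:** Asymptotic variance; Balancing weights; Conditional average treatment effect; Minimax lower bound; Sufficient dimension reduction.

## 1 Introduction

In an observational study, many covariates may be needed to remove confounding, although treatment effect heterogeneity is of interest along only a few. Let $Y_{(1)},Y_{(0)}$ be the potential outcomes, $X\in\mathbb R^p$ the covariates, and $X_1$ the first $k<p$ of them. The conditional average treatment effect (CATE) of Abrevaya et al. (2015) is
$$\tau(x_1)=E\{m_1(X)-m_0(X)\mid X_1=x_1\},\qquad m_t(X)=E(Y_{(t)}\mid X).$$

Li, Zhou and Zhu (2020), hereafter LZZ, take as a benchmark the kernel smoother of the true values $m_1(X_i)-m_0(X_i)$, called ORCATE. Their Theorem 4 treats the model $m_t(X)=g_t(B_t^\top X)$, where $B_t$ has at most $r$ columns. Its four cases depend on the *affiliation* of $X_1$: arm $t$ adds to the variance of ORCATE if $B_t^\top X$ determines $X_1$, and adds nothing otherwise.

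That theorem assumes root-$n$ consistent estimators of $B_t$. It uses a kernel of order $s_4\ge r$, and its bias calculation calls for $s_4$ derivatives of the links and of the index densities. It also requires $s_4(2-k/q)+k>0$, where $q$ counts the components of $X_1$ outside the index space. This excludes, for example, $k=4$ and $q=1$.

Related work mostly aims at a weaker benchmark. Under correct specification, doubly robust estimators behave like a smoother of the doubly robust score, whose variance exceeds that of ORCATE (Fan et al., 2022; Kennedy, 2023). This remains so under dimension reduction (Ye et al., 2020). Wang et al. (2021) obtain optimal rates by balancing, without smoothness of the propensity score, for regressions of Sobolev order above $p/2$. Wu et al. (2025) study matching. For the unconditional effect, Holzmann and Meister (2024) obtain root-$n$ rates without smoothness of the design. The minimax results of Kennedy et al. (2024) and Hou and Li (2026) concern $X_1=X$. We know of no earlier necessary and sufficient condition for equivalence with ORCATE.

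We consider four questions.

- **Q1.** Must the indices be estimated, or even identified?
- **Q2.** How smooth must the links be?
- **Q3.** How far must $X_1$ be from the index spaces?
- **Q4.** What happens when it is closer?

Let the links have Hölder smoothness $s$. Write the bandwidth as $h\asymp n^{-1/(2\gamma+k)}$, and put $\nu=\gamma/(2\gamma+k)<1/2$. Let $\theta$ be the sine of the largest angle between a direction of $X_1$ and the index space. The answers are as follows, with the necessity statements proved for $k\le r\le p-k$.

- **A1.** Neither is needed. Oracle equivalence holds uniformly over unknown, possibly unidentified, indices with $\theta/h\to\infty$, even for sums of multi-index functions. No inequality between $k$ and $q$ is required (Theorem 1).
- **A2.** The condition $s>r\nu$ suffices. If $s<r\nu$, no estimator attains even the oracle rate (Theorems 1 and 4).
- **A3.** For $r\nu<s\le\gamma$, the condition $\theta/h\to\infty$ is necessary and sufficient. For $s>\max(r\nu,\gamma)$, the angle plays no role (Corollary 2).
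- **A4.** One expansion covers all angles, including $\theta\asymp h$ (Theorem 2). If $s\ge1$ and $s>r\nu$, one estimator attains the variance of LZZ, or a smaller one, in each of their four cases. It is not told the case, and no index estimator is assumed (Theorem 3).

Several tools are borrowed. Weights that trade worst-case imbalance against variance follow Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021). Pairwise linear estimators for unions of convex classes are due to Cai and Low (2004) and Juditsky and Nemirovski (2018). Lemma 1 uses Boolean sums (Gordon, 1971) of convolution kernels; Goldenshluger and Lepski (2009) use commuting kernels for additive multi-index regression. The repeated correction in Lemma 2 is in the spirit of Robins et al. (2008). Lemma 3 starts from the classical fact that directional differences annihilate sums of ridge functions (see Diaconis and Shahshahani, 1984).

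Section 2 gives the estimators and results, and Section 3 concludes. All proofs are in the Appendix.

## 2 Estimators and their asymptotic properties

We observe $n$ independent copies of $(X,D,Y)$, where $D\in\{0,1\}$ and $Y=Y_{(D)}$. The covariates lie in $\mathcal X=[0,1]^p$, and $X_1=A^\top X$ with $A=(I_k,0)^\top$. Let $f$ and $f_{X_1}$ be the densities of $X$ and $X_1$. Put $\pi(X)=P(D=1\mid X)$ and $\epsilon=Y-m_D(X)$. Fix $x_1\in(0,1)^k$ and define
$$\omega(x)=h^{-k}K\{(A^\top x-x_1)/h\},\qquad w_i=\omega(X_i)/n,\qquad N=nh^k.$$

For $s>0$ let $\ell=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of $g$ of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

Fix $1\le r<p$ and $M\ge1$. An *index* is a $p\times r$ matrix with orthonormal columns. For a tuple $\mathbf B=(B_l)$ of indices, define
$$\mathcal H(\mathbf B)=\Big\{x\mapsto\sum_l g_l(B_l^\top x):\ \|g_l\|_{C^s(\mathbb R^r)}\le1\Big\},$$
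$$\theta(\mathbf B)=\min_l\ \max\{|A^\top u|:\ |u|=1,\ B_l^\top u=0\}.$$
For a single index, $\theta(B)=0$ exactly when $B^\top X$ determines $X_1$.

The following conditions are assumed throughout, with fixed $0<c\le1/10$ and $L,\gamma>0$.

- **(C1)** (Strong ignorability) $(Y_{(0)},Y_{(1)})$ is independent of $D$ given $X$, and $c\le\pi\le1-c$.
- **(C2)** (Distribution of $X$) $c\le f\le1/c$ on $\mathcal X$.
- **(C3)** (Kernel and bandwidth) $K$ is bounded, vanishes outside $[-1,1]^k$ and integrates to one. Also $h\asymp n^{-1/(2\gamma+k)}$ and $E\omega(X)\ge c$.
- **(C4)** (Errors) $E\{\exp(c\epsilon^2)\mid X,D\}\le2$.
- **(C5)** (Regressions) For $t=0,1$, there is an $M$-tuple $\mathbf B_t$ with $m_t\in L\,\mathcal H(\mathbf B_t)$.

Thus $N^{-1/2}\asymp h^\gamma\asymp n^{-\nu}$. The last part of (C3) is automatic for large $n$ if $K\ge0$. For a signed kernel it holds for large $n$, after decreasing $c$, if $f_{X_1}$ is continuous at $x_1$. The model of LZZ is the case $M=1$.

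For $\theta\in[0,1]$, let $\mathcal P(\theta)$ be the class of laws satisfying these conditions with $\theta(\mathbf B_t)\ge\theta$ for both arms. We allow $\theta$ to depend on $n$ and write
$$\Lambda=\max(2,\theta/h).$$

### 2.1 ORCATE

The benchmark is
$$\hat\tau_O=\frac{\mu_1-\mu_0}{\sum_iw_i},\qquad \mu_t=\sum_iw_im_t(X_i).$$
We call $\tilde\tau$ *oracle equivalent* if $\sqrt N(\tilde\tau-\hat\tau_O)=o_p(1)$. Limit laws centred at $\tau(x_1)$ need the usual undersmoothing condition, which is assumed only where stated.

- **(C6)** The law is fixed and $K$ has order $s_1>\gamma$. Near $x_1$, the functions $f_{X_1}$ and $\tau$ are $s_1$ times continuously differentiable, and $\sigma_O^2(\cdot)=\operatorname{var}\{m_1(X)-m_0(X)\mid X_1=\cdot\}$ is continuous.

Under (C6), the standard Nadaraya–Watson expansion (LZZ, Theorem 1) is
$$\sqrt N\{\hat\tau_O-\tau(x_1)\}=\frac{\sqrt N}{f_{X_1}(x_1)}\sum_iw_i\{m_1(X_i)-m_0(X_i)-\tau(x_1)\}+o_p(1)\xrightarrow{d}\mathcal N\Big(0,\frac{\|K\|_2^2\sigma_O^2(x_1)}{f_{X_1}(x_1)}\Big).\tag{1}$$

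### 2.2 BRCATE: balancing over unknown indices

Fix an arm $t$. Partition a set of candidate tuples into nonempty cells $\mathcal C_1,\dots,\mathcal C_Q$. Consider arrays $\mathbf a=(a^{jj'})_{j,j'\le Q}$ of vectors in $\mathbb R^n$ with $a_i^{jj'}=0$ whenever $D_i\ne t$. Their imbalance and Gaussian width are
$$I(\mathbf a)=\max_{j,j'}\ \sup_{\mathbf B\in\mathcal C_j\cup\mathcal C_{j'}}\ \sup_{m\in\mathcal H(\mathbf B)}\Big|\sum_i(a_i^{jj'}-w_i)m(X_i)\Big|,\qquad W(\mathbf a)=E_\xi\max_{j,j'}|\xi^\top a^{jj'}|,$$
where $\xi\sim\mathcal N(0,I_n)$ is independent of the data. Let $\hat{\mathbf a}$ be the minimizer of least Euclidean norm of the convex, coercive function
$$\Omega(\mathbf a)=W(\mathbf a)+(\log n)I(\mathbf a).$$
Define
$$\hat\mu_t=\min_j\max_{j'}\sum_i\hat a_i^{jj'}Y_i,\qquad \hat\tau=\frac{\hat\mu_1-\hat\mu_0}{\sum_iw_i}.\tag{2}$$

BRCATE, written $\hat\tau_B$, is (2) with candidate set $\{\mathbf B:\theta(\mathbf B)\ge\theta\}$. The cells have diameter at most $n^{-1/\min(s,1)}$ in the distance $\max_l\|B_l-B_l'\|$, and $Q$ is bounded by a power of $n$. The estimator does not use $f$, $\pi$, $L$ or the error variance.

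**Theorem 1.** *Suppose that $s>r\nu$. There is $\eta>0$ such that, for every sequence $\theta=\theta_n\in[0,1]$ and uniformly over $\mathcal P(\theta)$,*
$$\sqrt N(\hat\tau_B-\hat\tau_O)=O_p\big(\Lambda^{-1/2}\log^{3/2}\Lambda+n^{-\eta}\big).$$
*If also $s>\gamma$, the right side can be replaced by $O_p(n^{-\eta})$.*

So BRCATE is oracle equivalent as soon as $\theta/h\to\infty$, however slowly. With $\theta=0$, it has the oracle rate without any information about the indices.

**Corollary 1.** *Suppose that $s>r\nu$, that (C6) holds, and that $\theta(\mathbf B_t)>0$ for $t=0,1$. Compute $\hat\tau_B$ with $\theta=h^{1/2}$. Then (1) holds with $\hat\tau_B$ in place of $\hat\tau_O$. If $\sigma_O^2(x_1)>0$ and $\tilde m_0,\tilde m_1$ are uniformly consistent estimators, then*
$$\frac{\hat\tau_B-\tau(x_1)}{\hat V^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \hat V=\frac{\sum_iw_i^2\{\tilde m_1(X_i)-\tilde m_0(X_i)-\hat\tau_B\}^2}{(\sum_iw_i)^2}.$$

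Within-arm averages over $\lceil\log n\rceil^p$ congruent cubes can serve as $\tilde m_t$. Hence inference needs no index estimator either.

**Remark 1.** Since $\nu<1/2$, Lipschitz links suffice for $r\le2$, and links with two bounded derivatives suffice for $r\le4$.

The extension to $M>1$ can also lower the variance. Take $k=1$ and $m_1(x)=g_1(x^{(1)}+x^{(2)})+g_2(x^{(1)}-x^{(2)})$, where $x^{(j)}$ denotes a coordinate. The central mean subspace typically contains the direction of $X_1$, so Theorem 4 of LZZ gives a variance above that of ORCATE. Theorem 1, with $M=2$ and $r=1$, shows that this arm need add no variance, even for links of smoothness $1/2$.

### 2.3 LRCATE: linear weights near a given index

Let $M=1$ and use a single cell for each arm. Then (2) is linear in the outcomes. We call it LRCATE and write $\hat\tau_L$. With $B_t$ the index of arm $t$, define
$$\alpha_t(X)=\frac{E\{\omega(X)\mid B_t^\top X\}}{P(D=t\mid B_t^\top X)}.$$

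**Theorem 2.** *Suppose that $s>r\nu$ and that $f$ and $\pi$ are fixed and continuous on $\mathcal X$. The indices and links may vary with $n$. Let the cell for arm $t$ be nonrandom, contain $B_t$, and have diameter $d_n$ with $d_n^{\min(s,1)}\le n^{-\nu}/\log^2n$.*

*(1) If $s\le\gamma$, then*
$$\hat\tau_L-\hat\tau_O=\frac1{nf_{X_1}(x_1)}\sum_i\{D_i\alpha_1(X_i)-(1-D_i)\alpha_0(X_i)\}\epsilon_i+o_p(N^{-1/2}).$$
*The contribution of arm $t$ is $o_p(N^{-1/2})$ if $\theta(B_t)/h\to\infty$.*

*(2) If $s>\gamma$, then $\hat\tau_L$ is oracle equivalent.*

**Remark 2.** Part (1) connects the cases of LZZ. Let $k=r=1$, let $X$ be uniform, and let $\pi$ and the error variances be constant. Take $B_t=\sqrt{1-\theta^2}\,e_1+\theta e_p$ with $\theta/h\to\lambda\in(0,\infty)$, where the $e_j$ are the coordinate vectors. Given a value of $B_t^\top X$ near $x_1$, the coordinate $X^{(p)}$ is uniform. The variance added by arm $t$ is therefore its value at $\theta=0$ multiplied by
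$$\|K*U_\lambda\|_2^2\big/\|K\|_2^2,$$
where $U_\lambda$ is the uniform density on $[0,\lambda]$. This factor tends to one as $\lambda\to0$ and to zero as $\lambda\to\infty$.

The cell can be found from the data. We use gradients averaged against test functions, as in Hristache et al. (2001) and Delyon and Portier (2013). For multi-indices $j\in\{0,\dots,\lceil\log n\rceil\}^p$, put
$$\varphi_j(x)=x^j\prod_{i=1}^px^{(i)}(1-x^{(i)}).$$
Let $\Theta_t$ be the matrix with columns $-\int_{\mathcal X}m_t\nabla\varphi_j$. Each entry has the form $\int\psi m_t$, with $\psi$ known and $|\psi|\le1$.

On a pilot subsample of size $\lceil n/\log n\rceil$, estimate each entry by the rule $\hat\mu_t$ of BRCATE with $\theta=0$, replacing $\sum_iw_im(X_i)$ in $I$ by $\int\psi m$. Let $\hat B_t$ consist of the left singular vectors of $\hat\Theta_t$ whose singular values exceed $1/\log n$. Compute $\hat\tau_L$ from the remaining data, taking as cell the ball of radius $n^{-\nu}/\log^3n$ around $\hat B_t$.

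Put $\iota_t=1$ if $\theta(B_t)=0$ and $s\le\gamma$, and $\iota_t=0$ otherwise. Define
$$\Psi=m_1(X)-m_0(X)+\iota_1\frac{D\epsilon}{P(D=1\mid B_1^\top X)}-\iota_0\frac{(1-D)\epsilon}{P(D=0\mid B_0^\top X)}.$$

**Theorem 3.** *Suppose that $m_t(x)=g_t(B_t^\top x)$ with $\|g_t\|_{C^s}\le L$, where $B_t$ is an orthonormal basis of the central mean subspace, of unknown dimension $1\le r(t)\le r$. Let $s\ge1$ and $s>r\nu$. Assume (C6), continuity of $f$ and $\pi$ on $\mathcal X$, and continuity at $x_1$ of $\sigma^2(\cdot)=\operatorname{var}(\Psi\mid X_1=\cdot)$. Then the estimator just described satisfies*
$$\sqrt N\{\hat\tau_L-\tau(x_1)\}=\frac{\sqrt N}{f_{X_1}(x_1)}\sum_iw_i\{\Psi_i-\tau(x_1)\}+o_p(1)\xrightarrow{d}\mathcal N\Big(0,\frac{\|K\|_2^2\sigma^2(x_1)}{f_{X_1}(x_1)}\Big).$$

**Remark 3.** For $s\le\gamma$, the four values of $(\iota_1,\iota_0)$ give the four conclusions of Theorem 4 of LZZ. For $s>\gamma$, all four cases have the oracle variance. Corollary 3 of LZZ reaches that conclusion under a bandwidth condition requiring $s>r\gamma/k$. Our condition $s>\max(r\nu,\gamma)$ is strictly weaker when $r>k$.

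### 2.4 Further studies: necessity of the conditions

The infima below are over all estimators.

**Theorem 4.** *(1) If $r\le p-k$ and $s<r\nu$, there is $\eta>0$ such that*
$$\liminf_n\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P(1)}P\big(\sqrt N|\tilde\tau-\hat\tau_O|\ge n^\eta\big)\ge1/2.$$

*(2) If $r\ge k$ and $s\le\gamma$, there is $c'>0$ such that, for every sequence $\theta=\theta_n\in[0,1]$,*
$$\liminf_n\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P(\theta)}P\big(\sqrt N|\tilde\tau-\hat\tau_O|\ge c'\Lambda^{-1/2}\big)\ge1/4.$$

*Both statements remain true if the indices are known, and with $\tau(x_1)$ in place of $\hat\tau_O$.*

Since $\mathcal P(1)\subset\mathcal P(\theta)$, Theorems 1 and 4 give the following criterion.

**Corollary 2.** *Let $k\le r\le p-k$ and $s\ne r\nu$. An estimator that is oracle equivalent uniformly over $\mathcal P(\theta_n)$ exists if and only if*
$$s>\frac{r\gamma}{2\gamma+k}\qquad\text{and}\qquad\big(s>\gamma\ \text{ or }\ \theta_n/h\to\infty\big).$$

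**Remark 4.** In the laws used for Theorem 4(1), $\tau$ is constant. In those used for part (2), it has bounded $C^\gamma$ norm, the smoothness for which $h$ is rate optimal. The bounds are therefore not caused by a rough target. Part (1) does use a rough propensity score, and says nothing about smaller models in which $\pi$ is smooth.

## 3 Conclusion

Equivalence with ORCATE is governed by the smoothness of the links and by the ratio of the affiliation angle to the bandwidth. The thresholds are the same whether the indices are known or unknown.

The boundary case $s=r\nu$ remains open, as does the exact logarithmic factor in Theorem 1. We assume a compactly supported kernel, a polynomial bandwidth, an interior point, a bounded density and sub-Gaussian errors, which are not among the stated conditions of LZZ. The results are theoretical. The convex program behind BRCATE is very large unless $p$ is small, and we make no claim about finite-sample performance.

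## 4 Appendix

We use the following notation.

1. The sample size $n$ is large. Constants $C$ may depend on the fixed parameters and on a moment order $q\ge2$, but not on $n$, $\theta$ or the indices. The exponent $\eta>0$ may decrease from line to line and does not depend on $q$.
2. We write $|\cdot|_1,|\cdot|_2$ for vector norms, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for Lebesgue norms, and $\|Z\|_{(q)}=(E|Z|^q)^{1/q}$. The *design* is $(X_i,D_i)_{i\le n}$.
3. An arm $t$ is fixed. Put $1_i=1(D_i=t)$ and $f_t(x)=f(x)P(D=t\mid X=x)$, so $f_t\ge c^2$ on $\mathcal X$. Both $f$ and $f_t$ are zero outside $\mathcal X$. For a function $\psi$, put $a_i^\psi=1_i\psi(X_i)/\{nf_t(X_i)\}$.
4. Put $d_j(x)=\min(x^{(j)},1-x^{(j)})$, $v(x)=\prod_jd_j(x)$ and $\beta=\min(s/r,1/2)$. A nonrandom function $\psi$ on $\mathcal X$ is *admissible* if $\|\psi\|_\infty\le Ch^{-k}$ and $\int_{\mathcal X}|\psi|v^{-1/2}\le C$. Functions bounded by one are admissible. So are $\omega$ and $\omega f$, because $x_1$ is interior.

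We use the two inequalities of Rosenthal (1970). For independent centred variables,
$$E\Big|\sum Z_i\Big|^q\le C\Big(\sum EZ_i^2\Big)^{q/2}+C\sum E|Z_i|^q.$$
For independent nonnegative variables, the same bound holds with $(\sum EZ_i)^q$ in place of $(\sum EZ_i^2)^{q/2}$.

The first lemma gives a single kernel that approximately reproduces a whole sum of multi-index functions, with the accuracy of $r$-dimensional smoothing.

**Lemma 1.** *Let $J\ge1$ and $e(x)=\min[1,\{Jv(x)\}^{-\beta}]$. For every $2M$-tuple $\mathbf B$ there is a kernel $T$ on $(0,1)^p\times(0,1)^p$ such that:*

*(a) $|T|\le CJ$, $\ \sup_x\int|T(x,y)|dy\le C$ and $\ \sup_y\int|T(x,y)|dx\le C$;*

*(b) $|m(x)-\int T(x,y)m(y)dy|\le Ce(x)$ for all $m\in\mathcal H(\mathbf B)$;*

*(c) $\int|T(x,y)|e(y)dy\le Ce(x)$.*

**Proof of Lemma 1.** Let $\Gamma=\Gamma(x)$ be diagonal, with $j$th entry the largest integer power of two not exceeding $d_j(x)$. Then $2^{-p}v(x)\le\det\Gamma\le v(x)$. Put $b=(J\det\Gamma)^{-1/r}$. If $b>1$, set $T(x,\cdot)=0$. In this case $e(x)\ge2^{-p}$, so (b) holds.

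Suppose that $b\le1$. Take a bounded kernel $\phi$ on $\mathbb R^r$ with integral one and vanishing moments of orders $1,\dots,\ell$. Take also a bounded probability density $\chi$ on $\mathbb R^{p-r}$. Let both be supported in centred balls of radius $1/(8M)$. Let $(z',z'')$ be orthonormal coordinates of $z$ in the column space of $\Gamma B_l$ and in its orthogonal complement. Define
$$\kappa_l(z)=b^{-r}\phi(z'/b)\chi(z''),\qquad \delta_0-\kappa_\Gamma=(\delta_0-\kappa_1)*\cdots*(\delta_0-\kappa_{2M}),$$
where $\delta_0$ is the unit mass at zero.

The function $\kappa_\Gamma$ is a signed sum of nonempty convolution products. Hence $\|\kappa_\Gamma\|_1\le C$, $\|\kappa_\Gamma\|_\infty\le Cb^{-r}$, and its support lies in $\{|z|\le1/2\}$. Set
$$T(x,y)=\kappa_\Gamma\{\Gamma^{-1}(y-x)\}/\det\Gamma.$$
The first two bounds in (a) follow.

If $T(x,y)\ne0$, then $d_j(y)/d_j(x)\in[1/2,3/2]$ for every $j$. Thus $y$ lies in the cube and $e(y)\le Ce(x)$, which gives (c). It also follows that, for given $y$, at most $3^p$ values of $\Gamma(x)$ occur. Each contributes at most $\|\kappa_\Gamma\|_1$ to $\int|T(x,y)|dx$. This completes (a).

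For (b), the error is the integral of $m(x+\Gamma z)$ against $\delta_0-\kappa_\Gamma$. The $l$th summand $g_l(B_l^\top x+B_l^\top\Gamma z)$ depends only on the corresponding $z'$. By Taylor's theorem, the integral of any translate of it against $\delta_0-\kappa_l$ is at most $Cb^s$ in absolute value. The other factors commute with this one and have bounded total variation. The error is therefore at most $Cb^s\le C(J\det\Gamma)^{-\beta}\le Ce(x)$. ∎

The next lemma turns population balance into sample balance. Its weights depend on the unknown law. They serve only as a feasible point for the minimization of $\Omega$.

**Lemma 2.** *Let $s>r\nu$. Let $\mathbf B$ be a $2M$-tuple, $\psi$ an admissible function, and $\omega_0\in\{\omega,0\}$. There are a vector $a$ vanishing off arm $t$ and a variable $\mathcal E$, both functions of the design, such that*
$$\sup_{m\in\mathcal H(\mathbf B)}\Big|\sum_i\{a_i-\omega_0(X_i)/n\}m(X_i)-\int(\psi-\omega_0f)m\Big|\le\mathcal E$$
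*and, for every $q\ge2$,*
$$\|\mathcal E\|_{(q)}+\big\||a-a^\psi|_2\big\|_{(q)}\le Cn^{-\nu-\eta},\qquad\big\||a|_1\big\|_{(q)}\le C.$$

**Proof of Lemma 2.** As $\beta>\nu$, we can choose $\delta>0$ with $(1-\delta)\beta>\nu$. Apply Lemma 1 with $J=n^{1-\delta}$. It suffices to treat $q\ge\max(2/\nu,4/\delta)$. Split the sample into a fixed number $R\ge4/\delta$ of blocks $I_1,\dots,I_R$, of sizes $n_j\asymp n$.

*Construction.* Start with $\psi_1=\psi$. For $j=1,\dots,R$, define weights on $I_j$, a signed measure $\rho_j$, and the next function by
$$a_i'=\frac{1_i\psi_j(X_i)}{n_jf_t(X_i)}\quad(i\in I_j),$$
$$\rho_j=\psi_j\,dx-\sum_{i\in I_j}a_i'\delta_{X_i}+1(j=1)\Big\{\frac1{n_1}\sum_{i\in I_1}\omega_0(X_i)\delta_{X_i}-\omega_0f\,dx\Big\},$$
$$\psi_{j+1}(y)=\int T(x,y)\rho_j(dx).$$
By Lemma 1(b), $|\int m\,d\rho_j-\int\psi_{j+1}m|\le C\int e\,d|\rho_j|$. Summing over $j$ and cancelling the terms $\int\psi_jm$ for $2\le j\le R$ gives
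$$\Big|\sum_ia_i'm(X_i)-\frac1{n_1}\sum_{i\in I_1}\omega_0(X_i)m(X_i)-\int(\psi-\omega_0f)m\Big|\le C\|\psi_{R+1}\|_1+C\sum_j\int e\,d|\rho_j|.\tag{A.1}$$
This holds simultaneously for all $m\in\mathcal H(\mathbf B)$.

*Contraction.* Put $\bar\psi_1=|\psi|+|\omega_0|$ and $\bar\psi_j=|\psi_j|$ for $j\ge2$. Let $S_j=\sup_y\|\bar\psi_j(y)\|_{(q)}$. Given the earlier blocks, $\psi_{j+1}(y)$ is a centred average of $n_j$ independent variables. Before centring, they are bounded by $C|T(X_i,y)|\bar\psi_j(X_i)$.

Lemma 1(a) gives $\int T(x,y)^2dx\le CJ$ and $\int|T(x,y)|^qdx\le CJ^{q-1}$. Rosenthal's inequality, applied conditionally, and Minkowski's integral inequality then yield
$$S_{j+1}\le C\{(J/n)^{1/2}+(J/n)^{1-1/q}\}S_j.$$
Hence
$$S_j\le Ch^{-k}n^{-(j-1)\delta/2}.\tag{A.2}$$
In particular, $\big\|\|\psi_{R+1}\|_1\big\|_{(q)}\le S_{R+1}\le C/n$.

*Approximation error.* Let $G$ be either $1$ or $e$. We have
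$$\int G\,d|\rho_j|+\sum_{i\in I_j}|a_i'|G(X_i)\le CH_j(G),\qquad H_j(G):=\int G\bar\psi_j+\frac1n\sum_{i\in I_j}G(X_i)\bar\psi_j(X_i).$$
Rosenthal's inequality for nonnegative variables and (A.2) give
$$\|H_j(G)\|_{(q)}\le C\Big\|\int G\bar\psi_j\Big\|_{(q)}+Cn^{1/q}/N,$$
and the last term is at most $Cn^{-3\nu/2}$. Lemma 1(a) and (c) give $\int G\bar\psi_{j+1}\le CH_j(G)$. Admissibility gives $\int\bar\psi_1\le C$ and $\int e\bar\psi_1\le CJ^{-\beta}$. By induction,
$$\|H_j(1)\|_{(q)}\le C,\qquad\|H_j(e)\|_{(q)}\le C(J^{-\beta}+n^{-3\nu/2})\le Cn^{-\nu-\eta}.$$
These estimates bound $|a'|_1$ and the right side of (A.1) as required.

*Size of the correction.* For $j\ge2$, (A.2) gives
$$\big\|\max_{i\in I_j}|a_i'|\big\|_{(q)}\le Cn^{1/q-1}S_j\le Cn^{-\delta/4}/N.$$
Since $\sum_{I_j}a_i'^2\le\max_{I_j}|a_i'|\sum_{I_j}|a_i'|$, the Cauchy–Schwarz inequality shows that
$$\Big\|\Big(\sum_{i\in I_j}a_i'^2\Big)^{1/2}\Big\|_{(q)}\le CN^{-1/2}n^{-\delta/8}.$$

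Finally, repeat the construction for the $R$ cyclic orders of the blocks. Average the resulting vectors, giving weight $n_j/n$ to the order that starts with $I_j$. The first-block weights then sum to $a^\psi$, and the first-block averages in (A.1) sum to $n^{-1}\sum_i\omega_0(X_i)m(X_i)$. All bounds are preserved. ∎

We now construct population weights with small variance.

**Lemma 3.** *(1) To each $2M$-tuple $\mathbf B$ with $\theta(\mathbf B)\ge\theta$ one can assign an admissible $\psi_{\mathbf B}$ such that*
$$\int(\psi_{\mathbf B}-\omega f)(x)\,g(B_l^\top x)\,dx=0\tag{A.3}$$
*for every $l$ and every bounded measurable $g$. Moreover, $\|\psi_{\mathbf B}\|_2\le Ch^{-k/2}\Lambda^{-1/2}\log\Lambda$. For any collection of at most $n^C$ such tuples,*
$$E\max_{\mathbf B}|\xi^\top a^{\psi_{\mathbf B}}|\le C(N\Lambda)^{-1/2}\log^{3/2}\Lambda+C(\log^3n)/N.\tag{A.4}$$

*(2) If $s>\gamma$, there is one admissible $\psi$ such that, for every $2M$-tuple $\mathbf B$,*
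$$\sup_{m\in\mathcal H(\mathbf B)}\Big|\int(\psi-\omega f)m\Big|+E|a^\psi|_2\le Cn^{-s/(2s+k)}\le Cn^{-\nu-\eta}.$$

**Proof of Lemma 3.** Note that $E|a^\psi|_2^2\le C\|\psi\|_2^2/n$ for every $\psi$.

(1) If $\theta\le2h$, take $\psi_{\mathbf B}=\omega f$. Assume from now on that $\Lambda=\theta/h>2$.

*Construction.* Put $d(x)=\min_jd_j(x)$ and $j_0=\lceil\log_2\Lambda\rceil$. Decompose
$$\omega f=\phi_*+\sum_{j=1}^{j_0}\phi_j,\qquad\phi_j=\omega f\,1(2^{-j-1}<d\le2^{-j}).$$
Because $x_1$ is interior, $\int|\omega f|1(d\le u)\le Cu$ for all $u>0$. Thus $\|\phi_j\|_1\le C2^{-j}$ and $\|\phi_*\|_1\le C/\Lambda$.

Choose unit vectors $u_l$ with $B_l^\top u_l=0$ and $|A^\top u_l|\ge\theta$. Let $\lambda_{jl}$ be the law of $c_j\zeta u_l$, where $c_j=2^{-j}/(8M)$ and $\zeta$ has density $1-|z|$ on $[-1,1]$. Define
$$\psi_j=\phi_j-\phi_j*(\delta_0-\lambda_{j1})*\cdots*(\delta_0-\lambda_{j,2M}),\qquad\psi_{\mathbf B}=\phi_*+\sum_{j=1}^{j_0}\psi_j.$$
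The function $g(B_l^\top x)$ is invariant under shifts along $u_l$. The factor $\delta_0-\lambda_{jl}$ therefore annihilates it, which proves (A.3).

*Norms.* The convolutions move a point $x$ of the $j$th layer by at most $2^{-j-2}<d(x)/2$. Hence $\psi_j$ is supported in $\mathcal X$, and $\int|\psi_j|v^{-1/2}\le C\int|\phi_j|v^{-1/2}$.

A line in direction $u_l$ meets the support of $\omega$ within an interval of length $Ch/\theta$. Thus $\|\phi_j*\lambda_{jl}\|_\infty\le Ch^{-k}2^j/\Lambda$. Every term in the expansion of $\psi_j$ contains such a convolution. Therefore
$$\|\psi_j\|_\infty\le Ch^{-k}2^j/\Lambda,\qquad\|\psi_j\|_1\le C2^{-j},\qquad\|\psi_j\|_2^2\le Ch^{-k}/\Lambda.$$
Also $\|\phi_*\|_2^2\le Ch^{-k}/\Lambda$. Summing over $j$ gives admissibility and the $L_2$ bound.

*Entropy.* The Fourier transform of $\psi_j$ at $y$ is that of $\phi_j$ multiplied by
$$1-\prod_l\{1-\varsigma(c_ju_l^\top y)\},\qquad\varsigma(z)=\{\sin(z/2)/(z/2)\}^2.$$
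The function $\varsigma$ takes values in $[0,1]$ and has bounded variation. For such a function, Lemma 22 of Nolan and Pollard (1987) shows that the class $\{y\mapsto\varsigma(u^\top y):u\in\mathbb R^p\}$ has $L_2$ covering numbers at most $(C/\varepsilon)^C$, $0<\varepsilon\le1$, uniformly over probability measures. The multipliers above inherit a bound of the same form.

Apply it to the measure proportional to the squared modulus of the Fourier transform of $\phi_j$. Since $\|\phi_j\|_2\le Ch^{-k/2}$, Plancherel's identity shows that all possible $\psi_j$ are covered by $(C/\varepsilon)^C$ balls of $L_2$ radius $\varepsilon h^{-k/2}$.

*Chaining.* Let $F$ be a finite set of functions with $\|\varphi\|_2\le\varepsilon h^{-k/2}$ and $\|\varphi\|_\infty\le Ch^{-k}$. Bernstein's inequality, applied jointly over $\xi$ and the design, gives
$$E\max_{\varphi\in F}|\xi^\top a^\varphi|\le C\varepsilon\{\log(2|F|)/N\}^{1/2}+C\log(2|F|)/N.$$
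Within the given finite family of functions $\psi_j$, take nets with $\varepsilon=2^{-i}\Lambda^{-1/2}$ for $0\le i\le\lceil\log_2n\rceil$. Their log-cardinalities are at most $C(i+\log\Lambda)$. Apply the last display to the first net, to the links between successive nets, and to the links from the last net to the whole family. This gives
$$E\max_{\mathbf B}|\xi^\top a^{\psi_j}|\le C\{(\log\Lambda)/(N\Lambda)\}^{1/2}+C(\log^2n)/N.$$
Sum over $j\le j_0$, and add the contribution $C(N\Lambda)^{-1/2}$ of $\phi_*$. This proves (A.4).

(2) Put $b=n^{-1/(2s+k)}\ge h$. Let $\phi$ be a bounded, compactly supported kernel on $\mathbb R^k$ with integral one and vanishing moments of orders $1,\dots,\ell$. Take
$$\psi(x)=\int(\omega f)(x-bAu)\phi(u)\,du.$$
It is bounded by $Cb^{-k}$ and supported in $\{x\in\mathcal X:|A^\top x-x_1|\le Cb\}$. So it is admissible, and $E|a^\psi|_2\le C(nb^k)^{-1/2}=Cb^s$. Taylor's theorem gives $|\int(\psi-\omega f)m|\le Cb^s$. ∎

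**Proof of Theorem 1.** Write $S_{jj'}=\sum_i\hat a_i^{jj'}Y_i$, and let $\mathcal C_{j_*}$ contain the true tuple. Then
$$\min_jS_{jj_*}\le\hat\mu_t\le\max_{j'}S_{j_*j'}.$$
Every pair in these bounds involves the true cell. Hence
$$|\hat\mu_t-\mu_t|\le L\,I(\hat{\mathbf a})+\max_{j,j'}\Big|\sum_i\hat a_i^{jj'}\epsilon_i\Big|.$$

Given the design, the weights are fixed and the errors are independent and centred. By (C4), their tails are bounded by $CP(C|\xi_i|>u)$. We use the following comparison (Ledoux and Talagrand, 1991, Lemma 4.6). If $(Z_i)$ and $(Z_i')$ are sequences of independent symmetric variables with $P(|Z_i|>u)\le C_0P(|Z_i'|>u)$ for all $u>0$, where $C_0\ge1$, then $E\|\sum Z_ix_i\|\le C_0E\|\sum Z_i'x_i\|$ in any Banach space. After symmetrization, it gives
$$E|\hat\mu_t-\mu_t|\le CE\,\Omega(\hat{\mathbf a}).\tag{A.5}$$

To bound the right side, choose a representative of each cell. For each pair $(j,j')$, join the two representatives into a $2M$-tuple. Take $\psi^{jj'}$ from Lemma 3, and then $a^{jj'}$ and $\mathcal E^{jj'}$ from Lemma 2 with $\omega_0=\omega$. Let $\Delta$ be the largest population error $|\int(\psi^{jj'}-\omega f)m|$ over these tuples and their classes.

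Replacing a tuple by the representative of its cell changes $m$ by at most $C/n$ on $\mathcal X$. Also $Q\le n^C$. Thus
$$I(\mathbf a)\le\Delta+\max_{j,j'}\{\mathcal E^{jj'}+Cn^{-1}(|a^{jj'}|_1+|w|_1)\},$$
$$W(\mathbf a)\le E_\xi\max_{j,j'}|\xi^\top a^{\psi^{jj'}}|+C\sqrt{\log n}\,\max_{j,j'}|a^{jj'}-a^{\psi^{jj'}}|_2.$$
The expected maximum of $Q^2$ variables is at most $Q^{2/q}$ times their largest $\|\cdot\|_{(q)}$ norm. Taking $q$ large in Lemma 2, we obtain
$$E\,\Omega(\hat{\mathbf a})\le E\,\Omega(\mathbf a)\le E\max_{j,j'}|\xi^\top a^{\psi^{jj'}}|+\Delta\log n+Cn^{-\nu-\eta}.\tag{A.6}$$

With Lemma 3(1), $\Delta=0$ and (A.4) bounds the first term. With Lemma 3(2), the whole right side is at most $Cn^{-\nu-\eta}$. Finally, $\sum_iw_i=E\omega(X)+O_p(N^{-1/2})$ uniformly, and $E\omega(X)\ge c$. Applying (A.5) to both arms proves both claims. ∎

**Proof of Corollary 1.** The law belongs to $\mathcal P(h^{1/2})$ for large $n$, and $\Lambda\to\infty$. Theorem 1 and (1) give the first claim. Since $N\sum_iw_i^2=O_p(1)$, replacing $\tilde m_t$ and $\hat\tau_B$ by $m_t$ and $\tau(x_1)$ changes $N\hat V$ by $o_p(1)$. After this replacement, Chebyshev's inequality shows that $N\hat V$ converges in probability to the variance in (1). ∎

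**Proof of Theorem 2.** Write $B=B_t$. With one cell, $W(a)=c_0|a|_2$, where $c_0=E|\xi_1|$. Apply Lemma 2 to the tuple $(B,B)$. Moving $B$ within its cell changes $m$ by at most $Cn^{-\nu}/\log^2n$. So, for every admissible $\psi$,
$$c_0|\hat a|_2+(\log n)I(\hat a)\le c_0|a^\psi|_2+\Delta\log n+o_p(N^{-1/2}),\tag{A.7}$$
where $\Delta=\sup_{m\in\mathcal H(B)}|\int(\psi-\omega f)m|$. We also have
$$\Big|\hat\mu_t-\mu_t-\sum_i\hat a_i\epsilon_i\Big|\le L\,I(\hat a).$$
Part (2) now follows from Lemma 3(2) and the conditional Chebyshev inequality.

For part (1), put $a_i^0=1_i\alpha_t(X_i)/n$. Jensen's inequality gives $E\alpha_t^2\le Ch^{-k}$, so $|a^0|_2=O_p(N^{-1/2})$. Since $\sum_iw_i\to f_{X_1}(x_1)$ in probability, it suffices to prove
$$I(\hat a)+|\hat a-a^0|_2=o_p(N^{-1/2}).\tag{A.8}$$
By passing to subsequences, we may assume that $\theta(B)/h$ either tends to infinity or stays bounded.

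*Case 1: $\theta(B)/h\to\infty$.* Take $\psi$ from Lemma 3(1), so that $\|\psi\|_2^2=o(h^{-k})$. By (A.7), both $|\hat a|_2$ and $I(\hat a)$ are $o_p(N^{-1/2})$. By (A.3), $E(\omega\mid B^\top X)=E(\psi/f\mid B^\top X)$. Hence $E\alpha_t^2=o(h^{-k})$ and $|a^0|_2=o_p(N^{-1/2})$. This proves (A.8) and the last assertion of part (1).

*Case 2: $\theta(B)\le Ch$.* Let $B^\perp$ be the orthogonal complement of the column space of $B$, and put
$$U(z)=\int_{B^\perp}(\omega f)(Bz+u)\,du,\qquad V(z)=\int_{B^\perp}f_t(Bz+u)\,du,\qquad\alpha=U/V,$$
with $0/0=0$. Then $\alpha_t(x)=\alpha(B^\top x)$ and $|\alpha|\le Ch^{-k}$.

Suppose that $x$ is within distance one of $\mathcal X$ and $\alpha(B^\top x)\ne0$. Then some $x'\in\mathcal X$ has $B^\top x'=B^\top x$ and $\omega(x')\ne0$. Therefore
$$|A^\top x-x_1|\le\theta(B)|x-x'|+Ch\le Ch.\tag{A.9}$$
Thus $\psi=f_t\alpha_t$ is admissible. It has $\Delta=0$ and $a^\psi=a^0$. From (A.7), $I(\hat a)=o_p(N^{-1/2})$ and $|\hat a|_2^2\le|a^0|_2^2+o_p(N^{-1})$. Expanding the square gives
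$$|\hat a-a^0|_2^2\le-\frac2n\sum_i(\hat a_i-a_i^0)\alpha(B^\top X_i)+o_p(N^{-1}).\tag{A.10}$$

We next approximate $\alpha$ by a smooth function. Since $U=\alpha V$,
$$V(z)|\alpha(z+y)-\alpha(z)|\le|U(z+y)-U(z)|+|\alpha(z+y)|\,|V(z+y)-V(z)|.$$
Integrate over $z$, with $|y|\le\varepsilon h$ and $0<\varepsilon<1$. By uniform continuity of $f$ on $\mathcal X$, the first term on the right contributes at most
$$\|(\omega f)(\cdot+By)-\omega f\|_1\le C\sup_{|u|\le\varepsilon}\|K(\cdot+u)-K\|_1+o(1).$$
By (A.9) and uniform continuity of $f_t$ on $\mathcal X$, the second contributes at most
$$Ch^{-k}\int_{|A^\top x-x_1|\le Ch}|f_t(x)-f_t(x-By)|\,dx=o(1).$$
In both bounds, the boundary strip of $\mathcal X$ contributes $O(h)$.

Let $\alpha^\varepsilon$ be the convolution of $\alpha$ with a fixed smooth probability density on the unit ball, rescaled to radius $\varepsilon h$. Then $|\alpha^\varepsilon|\le Ch^{-k}$ and $\|\alpha^\varepsilon\|_{C^s}\le C_\varepsilon h^{-k-s}$. The density of $B^\top X$ is at most $V/c$. The preceding bounds and continuity of translation in $L_1$ therefore give
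$$\lim_{\varepsilon\to0}\limsup_n\ h^kE\{(\alpha-\alpha^\varepsilon)^2(B^\top X)\}=0.\tag{A.11}$$

By the Cauchy–Schwarz inequality, replacing $\alpha$ by $\alpha^\varepsilon$ in (A.10) costs $O_p(N^{-1})$ times $[h^kE\{(\alpha-\alpha^\varepsilon)^2(B^\top X)\}]^{1/2}$, uniformly in $\varepsilon$. For fixed $\varepsilon$,
$$\frac1n\Big|\sum_i(\hat a_i-w_i)\alpha^\varepsilon(B^\top X_i)\Big|\le C_\varepsilon N^{-1}h^{-s}I(\hat a)=o_p(N^{-1}),$$
because $s\le\gamma$. The remaining term $n^{-1}\sum_i(w_i-a_i^0)\alpha^\varepsilon(B^\top X_i)$ has mean zero and variance $O(N^{-3})$. Letting $n\to\infty$ and then $\varepsilon\to0$, and using (A.11), proves (A.8). ∎

**Proof of Theorem 3.** Since $s\ge1$, the function $m_t$ is Lipschitz. Each $\varphi_j$ vanishes on the boundary, so the columns of $\Theta_t$ equal $\int\varphi_j\nabla m_t$. They lie in the column space of $B_t$.

Suppose that $u$ is orthogonal to these vectors for all multi-indices $j$. Density of the polynomials gives $u^\top\nabla m_t=0$ almost everywhere. As $\mathcal X$ is convex, $m_t$ therefore depends only on the projection of $x$ on the span of these vectors. By minimality of the central mean subspace, that span is the column space of $B_t$. Finitely many of the vectors already span it. So, for large $n$, the matrix $\Theta_t$ has rank $r(t)$ and its smallest nonzero singular value is bounded away from zero.

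Let $n_0$ be the pilot size. For an entry $\int\psi m_t$, repeat the proofs of (A.5) and (A.6) with sample size $n_0$. Use $\omega_0=0$ in Lemma 2 and the same $\psi$ for all pairs of cells. There is no population error, and $E|a^\psi|_2\le Cn_0^{-1/2}$. The mean absolute error of the entry is thus at most $Cn_0^{-\nu-\eta}$. There are $O(\log^pn)$ entries, so, after decreasing $\eta$,
$$\|\hat\Theta_t-\Theta_t\|=O_p(n^{-\nu-\eta}).$$

By Weyl's inequality, $\hat B_t$ has $r(t)$ columns with probability tending to one. Each column is within $(\log n)\|\hat\Theta_t-\Theta_t\|$ of the column space of $B_t$. Hence, with probability tending to one, the cell contains $B_tO$ for some orthogonal matrix $O$. This change of basis leaves $\alpha_t$ unchanged and multiplies the Hölder norm of the link by a bounded factor.

Theorem 2 was proved one arm at a time and for every sequence of cells. It therefore applies conditionally on the pilot sample, with $r(t)$ in place of $r$. If $s>\gamma$ or $\theta(B_t)>0$, the contribution of arm $t$ is negligible. Otherwise $\omega(X)$ is a function of $B_t^\top X$, and $\alpha_t=\omega/P(D=t\mid B_t^\top X)$. Together with (1), this gives the stated expansion on the remaining sample.

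The variables $\omega(X_i)\{\Psi_i-\tau(x_1)\}$ have mean $O(h^{s_1})=o(N^{-1/2})$ and variance $O(h^{-k})$. Restoring the $n_0=o(n)$ pilot terms thus changes the expansion by $o_p(1)$. Lyapunov's theorem, with (C4), gives the normal limit. ∎

**Proof of Theorem 4.** In both parts, $X$ is uniform, $Y_{(0)}=0$, all indices equal one known matrix $B$, and at most one link is nonzero. The constant $\varepsilon_0>0$ is small.

(1) We use moment matching, as in Lepski et al. (1999) and, for discrete confounders, Zeng et al. (2024). Let $B^\top X$ consist of the last $r$ coordinates. Then $\theta(B)=1$, and $B^\top X$ is independent of $X_1$.

Choose $\delta>0$ with $(1+\delta)s/r<\nu$, and an integer $d>1/\delta$. Partition $[0,1]^r$ into $J=b^{-r}\asymp n^{1+\delta}$ congruent cubes. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)^r$, and let $\chi_j$ be its copy on cube $j$, obtained by rescaling the argument.

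Let $\mathrm L_d$ be the Legendre polynomial of degree $d$, which is bounded by one on $[-1,1]$. Under the prior $\Pi_\pm$, draw independent pairs $(U_j,S_j)$ with
$$U_j\sim\mathrm{Unif}[-1,1],\qquad S_j\in\{-1,1\},\qquad E(S_j\mid U_j)=\pm\mathrm L_d(U_j).$$
When $B^\top x$ lies in cube $j$, set
$$\pi(x)=\frac{2+U_j}4,\qquad m_1(x)=\frac{4\varepsilon_0b^sS_j}{2+U_j}\,\chi_j(B^\top x),$$
and let $Y_{(1)}\in\{-1,1\}$. The link has $C^s$ norm at most $C\varepsilon_0$, so these laws belong to $\mathcal P(1)$.

Given covariates in cube $j$, the event $D=0$ has probability $(2-U_j)/4$. The event $(D,Y)=(1,y)$ has probability
$$(2+U_j)/8+y\varepsilon_0b^sS_j\chi_j(B^\top X)/2.$$
The likelihood of at most $d$ observations in that cube is therefore a polynomial of total degree at most $d$ in $(U_j,S_j)$. Terms even in $S_j$ have the same mean under both priors. Terms odd in $S_j$ have degree at most $d-1$ in $U_j$, so they have mean zero under both.

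The two mixtures thus agree on the event that no cube contains more than $d$ observations. Its complement has probability at most $J(n/J)^{d+1}\le Cn^{1-d\delta}$. Hence their total variation distance tends to zero.

On the other hand, $\tau$ is constant in $x_1$. By the law of large numbers, under $\Pi_\pm$,
$$b^{-s}\tau\ \longrightarrow\ \pm4\varepsilon_0\Big(\int\chi\Big)E\frac{\mathrm L_d(U_1)}{2+U_1}\quad\text{in probability}.$$
The expectation is nonzero by Rodrigues' formula, because the $d$th derivative of $1/(2+u)$ has constant sign. Moreover, $\hat\tau_O-\tau=O_p(N^{-1/2})$ uniformly, and $\sqrt N\,b^s\ge n^{2\eta}$ for some $\eta>0$.

Apart from events of vanishing probability, the sign of $\tilde\tau$ therefore identifies the prior whenever $\tilde\tau$ is within $n^\eta N^{-1/2}$ of $\hat\tau_O$, or of $\tau$. The two error probabilities of any test sum to at least $1-o(1)$. This proves (1).

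(2) Let $\pi=1/2$, and let the treated errors be standard normal. Take
$$B=(u,e_2,\dots,e_r),\qquad u=\sqrt{1-\theta^2}\,e_1+\theta e_p.$$
Since $k\le r<p$, we have $\theta(B)=\theta$. Let $\chi$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Put $\varrho=\varepsilon_0(N\Lambda)^{-1/2}$. Compare $m_1=0$ with
$$m_1(x)=\varrho\,\chi\Big(\frac{u^\top x-\sqrt{1-\theta^2}\,x_1^{(1)}}{h\Lambda}\Big)\prod_{j=2}^k\chi\Big(\frac{x^{(j)}-x_1^{(j)}}h\Big).$$
The link has $C^\gamma$ norm at most $C\varrho h^{-\gamma}\le C\varepsilon_0$. As $s\le\gamma$, both laws belong to $\mathcal P(\theta)$.

The variable $u^\top X$ has density at most $\sqrt2$ and is independent of $X^{(2)},\dots,X^{(k)}$. The Kullback–Leibler divergence between the two sample laws is therefore at most
$$Cn\varrho^2h^k\Lambda=C\varepsilon_0^2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\varepsilon_0$.

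Since $h+\theta\le2h\Lambda$, the alternative regression equals $\varrho$ at every $x\in\mathcal X$ with $A^\top x-x_1\in[-h,h]^k$. Thus $\hat\tau_O=\tau(x_1)$ equals $\varrho$ under the alternative and zero under the null, whenever $\sum_iw_i\ne0$. This event has probability tending to one. Le Cam's two-point argument gives the claim with $c'=\varepsilon_0/2$. ∎
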